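# Model change and almost sure convergence in Bayesian inference

Claude

*Autonomous unpublished manuscript*

**Abstract** A Bayesian can allow for model change by placing her prior on histories in which different models hold at different times. We ask what she must believe about such change if she is still to converge almost surely to the truth in a stable world. Suppose that there are finitely many outcomes, that every model gives each outcome positive probability, and that she regards the model after each change as an independent draw from a fixed prior. Her beliefs about the timing of changes may be arbitrary. For prior-almost every true model other than the prior mean, we prove that she converges with probability one if she gives positive probability to there being only finitely many changes, and with probability zero otherwise. Convergence in probability requires no such belief. For finite frameworks we prove a corresponding dichotomy without independent draws, provided she is sure that a regime beginning at time $r$ lasts at least $L\log r$ steps. Here $L$ must exceed an explicit constant, which cannot be lowered.

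## 1 Introduction

Bayesian accounts of inquiry are often defended by appeal to convergence theorems: with probability one, the evidence eventually overwhelms the prior. In their familiar form, these theorems concern a scientist who is certain that one model holds for all time. Kummerfeld and Danks (2014) argue that such certainty is unwarranted, since every model omits contextual factors that can change. They note that a Bayesian could enlarge her hypothesis space to include changing worlds. They also prove that, in a nontrivial framework, no consistent estimator is *diligent*, that is, able to respond to a change within a delay that does not depend on how late the change occurs.

Their theorem limits how quickly a convergent method can react. It leaves open what a convergent Bayesian can *believe*. Someone who accepts their argument might conclude that no context lasts forever. She could think that changes are extremely rare, that they become rarer with time, or that their frequency must itself be learned. She is willing to give up diligence. If she is placed in a stable world, will she at least settle on the correct model?

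One might expect so. Bayesians routinely converge to hypotheses that had prior probability zero, such as the exact bias of a coin, and she may give positive probability to stable periods of every finite length. We show that, for a standard class of priors, she will not. However she distributes her belief over the times of change, certainty that change will recur leads her away from the truth infinitely often. Any positive probability that change will cease removes the problem.

We first describe the priors (Sect. 2) and the existing guarantees (Sect. 3). We then state the dichotomy (Sect. 4) and a version for locally stable worlds (Sect. 4.1). Proofs are in the Appendices.

## 2 Priors over changing worlds

Each observation has one of finitely many outcomes, such as the joint states of a switch and a light. A *model* is a probability distribution giving every outcome positive probability, and a *framework* $\mathbf F$ is a Borel set of models. It may be finite, a parametric family, or a union of families corresponding to different causal structures.

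The scientist's prior has two parts. The first is a distribution $w$ on $\mathbf F$, with mean $\bar w=\int u\,w(du)$. The second is an arbitrary distribution $\nu$ for the set $\tau\subseteq\{2,3,\dots\}$ of change times. These times divide history into *regimes*. Given $\tau$, the regimes receive independent models drawn from $w$. Given the models, the observations are independent, and $X_t$ has the distribution $\theta_t$ in force at time $t$.

A change may redraw the same model. Unless $w$ is a point mass, however, infinitely many change times almost surely produce infinitely many actual changes.

Write $\pi_t$ for her posterior distribution of the current model $\theta_t$ after $t$ observations. We evaluate her in a stable world $P_\theta$, in which the data are independent draws from one model $\theta$.

**Definition** The scientist *converges* on a data sequence if $\pi_t$ converges weakly to the point mass at $\theta$.

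This concerns only the present. She need not discover that the past was stable, or predict that the distant future will be.

## 3 Model change in Bayesian practice

Priors of this form are standard in change point analysis (Yao 1984; Barry and Hartigan 1992; Adams and MacKay 2007). The simplest gives each time the same probability $p>0$ of a change. A more cautious one treats $p$ as unknown and gives it a density (Barry and Hartigan 1993). A third, used in data compression, lets the probability of change decay like the reciprocal of the current regime's age (Willems 1996). All three are certain of infinitely many changes. Yet the latter two can assign only polynomially small probability to a long stable period, and so can perform very well on average in a stable world.

The classical guarantees do not settle our question. Doob's (1949) theorem concerns worlds that are typical for the prior. Blackwell and Dubins (1962) show that absolute continuity makes forecasts of the entire future merge, and Kalai and Lehrer (1994) give a converse. They also show that the merging of short-range forecasts is a weaker requirement, for which absolute continuity is not necessary. Still weaker conditions yield accuracy on average or at most times (Lehrer and Smorodinsky 1996; Shalizi 2009).

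Work on change points supplies sufficient conditions for recovering the changes (Barry and Hartigan 1992; Guha and Datta 2021). In sequential detection, the connection between false alarms and the weights placed on possible change times goes back to Shiryaev (1963) and remains in use (Saha and Ramdas 2026). We know of no earlier necessary and sufficient condition for almost sure convergence that covers arbitrary $\nu$ and $w$. The sufficiency half below uses classical martingale arguments. The necessity half is the main contribution.

## 4 Convergence versus endless change

**Theorem 1** *For any prior of the form in Sect. 2, and for $w$-almost every $\theta\ne\bar w$,*

$$
P_\theta(\text{the scientist converges})=
\begin{cases}
1&\text{if }\nu(\tau\text{ is finite})>0,\\
0&\text{if }\nu(\tau\text{ is finite})=0.
\end{cases}
$$

*The same holds for convergence to $\theta$ of her posterior mean, or of her forecast of the next observation.*

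Thus all three timing priors in Sect. 3 fail almost surely at these $\theta$. Each can be repaired by moving an arbitrarily small amount of probability to $\tau=\varnothing$. If the framework is countable and $w$ gives every model positive probability, the theorem applies to every $\theta\neq\bar w$.

The exception at $\bar w$ is needed. A world that redraws its model at every step produces exactly the same data distribution as the stable world $P_{\bar w}$. A scientist who divides her belief between constant change and no change cannot converge there, unless $w$ is a point mass.

To see why the theorem is plausible, suppose she assigns probability $H$ to an imminent change. A stable world has a chance of roughly $H$ of producing a misleading run that convinces her that this change occurred. If these probabilities have an infinite sum, she should be misled infinitely often.

There are two obstacles to making this a proof. First, $H$ is a posterior probability, and she might keep shifting her belief toward hypotheses that postpone the next change. Second, if she thinks that the current regime is young, she discards older data. Her posterior is then wide, and it can absorb a misleading run without moving far. We show that a scientist who avoids large errors must come to regard a fixed fraction of all her data as belonging to the current regime. Her posterior is then comparable to that of an ordinary Bayesian, and her expectation of change forces errors in actual stable worlds.

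The distinction between almost sure convergence and convergence in probability, which is Kummerfeld and Danks's formal notion of consistency, matters here.

**Proposition** *If changes occur independently with probabilities $p_t\to0$, then for $w$-almost every $\theta$ the posterior converges to the point mass at $\theta$ in $P_\theta$-probability.*

With $p_t=1/t$, for example, the scientist is very likely to be nearly right at any specified late time, but almost surely goes wrong again.

### 4.1 Locally stable worlds

One might suspect that Theorem 1 depends on independent redraws. Some assumption is needed, since brief departures from a model can be too small to affect the posterior. For finite frameworks, however, independence can be replaced by a version of Kummerfeld and Danks's assumption that contexts are locally stable.

Consider any prior on sequences $(\theta_1,\theta_2,\dots)$ of models. Call it *$L$-stable* if, almost surely, every maximal run of one model that begins at time $r$ lasts at least $L\log r$ steps.

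**Theorem 2** *Let $\mathbf F$ be finite with at least two models. Fix $\theta\in\mathbf F$, and let $I=\min_{u\ne\theta}\mathrm{KL}(u\Vert\theta)$.*

*(a) If $L>1/I$, then a scientist with an $L$-stable prior converges with $P_\theta$-probability one if she gives positive probability to "$\theta_t=\theta$ for all large $t$," and with $P_\theta$-probability zero otherwise.*

*(b) If $0<L<1/I$, then some $L$-stable prior is certain of infinitely many changes and converges $P_\theta$-almost surely.*

## 5 Conclusion

Kummerfeld and Danks suspect that normative accounts neglect model change because they privilege convergence. For the Bayesians considered here, that connection is exact. Almost sure convergence permits any degree of confidence in endless change short of certainty, but it requires some positive probability that the world eventually stays fixed. Our results assume finitely many outcomes and independent observations within regimes. We have not treated continuous outcomes, dependent data, or the boundary case $L=1/I$.

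## Appendix 1: Notation

Let $M$ be the scientist's joint law of histories and data, and let $\mathcal F_t=\sigma(X_1,\dots,X_t)$. Distances between models use the maximum norm. Put

$$
H_t=M(t\in\tau\mid\mathcal F_{t-1}),\qquad
Y_h(t)=M(\tau\cap(t-h,t]\ne\varnothing\mid\mathcal F_t).
$$

Let $w_{[r,t]}$ be $w$ updated on $X_r,\dots,X_t$ as an i.i.d. sample. Conditioning on the start of the current regime gives the following fact.

**(F1)** The posterior $\pi_t$ is a mixture of the $w_{[r,t]}$. For $h\le t$, intervals shorter than $h$ have total weight at most $Y_h(t)$.

Let $P$ be the joint law obtained by drawing $\theta\sim w$ and then data from $P_\theta$. Thus $P(\theta\in\cdot\mid X_r,\dots,X_t)=w_{[r,t]}$.

Fix a model $\theta_0\ne\bar w$. Choose an outcome $a$ and $\Delta>0$ with $\bar w(a)=\theta_0(a)+4\Delta$. Put $\kappa=\Delta^2$ and $U=\{u:u(a)\ge\bar w(a)\}$, so that $w(U)>0$.

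Let $B$ be the open ball of radius $\varepsilon$ about $\theta_0$. Constants $c,C,C_0,C_1$ are positive and depend only on the outcome set, $w$ and $\theta_0$. The values of $c$ and $C$ may change between occurrences. We take $\varepsilon$ sufficiently small in terms of these data. In particular, $3\varepsilon\le\Delta$ and $8\varepsilon\le\min_b\theta_0(b)$.

**Definition** There is an *alarm* at $t$ if $\pi_t(B^c)>\varepsilon$ or $H_{t+1}>\varepsilon$. An interval is *anomalous* if the frequency of $a$ in it is at least $\theta_0(a)+2\Delta$.

An alarm at $t$ is $\mathcal F_t$-measurable. We use four further facts.

**(F2)** If there is no alarm at $t-1$, the forecast of $X_t$ is within $3\varepsilon$ of $\theta_0$. Hence $u(b)\le e^{C\varepsilon}M(X_t=b\mid\mathcal F_{t-1})$ for all $u\in B$ and all outcomes $b$.

**(F3)** If every observation in an interval equals $a$ with probability at least $\bar w(a)$, the interval is anomalous with probability at least $2\Delta$. This follows by taking the mean of a frequency bounded by one, and needs no independence.

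**(F4)** Given $\mathcal F_{r-1}$, the $M$-probability that $[r,r+k-1]$ is anomalous with no alarm in $[r-1,r+k-1]$ is at most $e^{-2\kappa k}$. This follows from (F2) and the Azuma–Hoeffding inequality.

**(F5)** Bayes' rule gives $\pi_t(U)\ge H_t\int_U u(X_t)\,w(du)\ge cH_t$. Since $U\cap B=\varnothing$, convergence to a model in $B$ implies that $H_t\to0$ and that there are only finitely many alarms.

We also use Hunt's lemma: if uniformly bounded variables $V_t$ converge almost surely to $V$, then $E(V_t\mid\mathcal F_t)\to E(V\mid\mathcal F_\infty)$ almost surely (see Blackwell and Dubins 1962).

## Appendix 2: Lemma: expected change ⇒ false alarms

Fix data $x$ up to time $s$, with no alarm at $s$. Let $\varphi$ be the first alarm after $s$. Define measures on the future data by

$$
Q=\int P_u\,\pi_s(du),\qquad Q_B=\int_B P_u\,\pi_s(du).
$$

They describe continuations in which the current model never changes again.

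**Lemma 1** *Let $h,\ell\ge1$, and let $\rho$ be a stopping time with $s<\rho\le s+h$. Then*

$$
M(\tau\cap(s,\rho]\ne\varnothing\mid x)
\le C\,Q_B(\varphi\le\rho+\ell)+C(h+\ell)e^{-2\kappa\ell}.
$$

*Proof* Condition throughout on $x$. Let $\sigma$ be the first time at which the posterior probability of a change since $s$ is at least $1/2$. Put $S=\min(\varphi,\sigma)$, $T=\rho+\ell$, and

$$
\alpha=M(\varphi\le\sigma,\ \varphi\le T),\qquad
\beta=M(\sigma<\varphi,\ \sigma\le T).
$$

*Step 1: changes produce alarms.* Suppose that the first change after $s$ occurs at $r\le\rho$. The event $r\le\rho$ belongs to $\mathcal F_{r-1}$. Given that past and $\tau$, every observation from $r$ onward has marginal law $\bar w$. Apply (F3) and (F4) to $[r,r+\ell-1]$ and sum over $r$. This gives

$$
2\Delta\,M(\tau\cap(s,\rho]\ne\varnothing)
\le M(\varphi\le T)+he^{-2\kappa\ell}
\le\alpha+\beta+he^{-2\kappa\ell}. \tag{1}
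$$

*Step 2: bounding $\beta$.* For $r>s$, let $g(r,k)$ be the conditional probability, given $\mathcal F_{r-1}$, that a regime begins at $r$ and lasts at least $k$ steps. Let $k_r$ be the least $k\ge1$ with

$$
\Delta w(U)\,g(r,k)\ge e^{-2\kappa k},
$$

or infinity if there is none. It is $\mathcal F_{r-1}$-measurable.

Suppose $s<r\le t<\varphi$ and $k=t-r+1<k_r$. Then $g(r,k)\le\min(\varepsilon,Ce^{-2\kappa k})$. By (F2), the posterior probability at $t$ that the current regime began at $r$ and has its model in $B$ is at most

$$
g(r,k)e^{C\varepsilon k}\le C\sqrt\varepsilon\,e^{-\kappa k/2}.
$$

These probabilities sum to at most $C\sqrt\varepsilon$. Consequently, on $\{\sigma<\varphi\}$, the posterior at $\sigma$ gives probability at least $1/2-\varepsilon-C\sqrt\varepsilon\ge1/4$ to the current regime having begun at some $r>s$ and having already lasted $k_r$ steps.

Define

$$
E_r=\{S\ge r,\ k_r\le\ell,\ r+k_r-1\le T\}.
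$$

This event belongs to $\mathcal F_{r-1}$, because its last condition compares $\rho$ with a time at most $r-1$. When $k_r>\ell$, we have $g(r,\ell)\le Ce^{-2\kappa\ell}$. Therefore

$$
\beta/4\le\sum_{r>s} E_M[\mathbf 1_{E_r}g(r,k_r)]+C(h+\ell)e^{-2\kappa\ell}. \tag{2}
$$

On $E_r$, consider the event that a regime begins at $r$, lasts at least $k_r$ steps, has its model in $U$, and produces an alarm within those steps. By (F3) and (F4), its conditional probability is at least

$$
2\Delta w(U)g(r,k_r)-e^{-2\kappa k_r}\ge\Delta w(U)g(r,k_r).
$$

On this event, $S$ falls in the regime beginning at $r$, $S\le T$, and $\theta_S\notin B$. These events are thus disjoint for different $r$, and

$$
\Delta w(U)\sum_{r>s} E_M[\mathbf 1_{E_r}g(r,k_r)]
\le M(S\le T,\ \theta_S\notin B)\le\alpha+\varepsilon\beta.
$$

For small $\varepsilon$, combining this with (2) gives

$$
\beta\le C\alpha+C(h+\ell)e^{-2\kappa\ell}. \tag{3}
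$$

*Step 3: bounding $\alpha$.* Let $z$ be a continuation of $x$ that ends at time $\varphi\le\sigma$, and let $z^-$ omit its last observation. After $z^-$, the posterior probability that there has been no change since $s$ and that $\theta_s\in B$ is at least $1/2-\varepsilon\ge1/4$. Hence

$$
M(z)\le M(z^-)\le4Q_B(z^-)\le CQ_B(z).
$$

Summing gives $\alpha\le CQ_B(\varphi\le T)$. Together with (1) and (3), this proves the lemma. □

If $\nu(\tau\text{ is finite})=0$, take $\rho=s+h$ and let $h=\ell\to\infty$. We obtain a constant $c_0\in(0,1]$ such that, after every data sequence that does not end in an alarm,

$$
Q_B(\varphi<\infty)\ge c_0. \tag{4}
$$

This bound concerns models drawn from her posterior. It remains to transfer it to the model that generated her past data.

## Appendix 3: Lemma: no alarms ⇒ long memory

Choose $C_0$ so that $u(b)/\theta(b)\le e^{C_0|u-\theta|}$ for $u,\theta\in B$. For $\theta\in B$ and $x$ as above, put

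$$
\Gamma=\int_B e^{C_0(\ell+1)|u-\theta|}\,\pi_s(du),\qquad
q_s=P_\theta(\varphi\le s+h+\ell\mid x).
$$

**Lemma 2** *Suppose there is no alarm at $s$, and $\pi_s\{u:|u-\theta|\le d\}\ge1/3$. For $A>1$ and $0<y\le1$,*

$$
P_\theta(Y_h(s+h)>y\mid x)
\le\frac1A+Ce^{C_1hd^2}
\left(\frac{A\Gamma q_s+(h+\ell)e^{-2\kappa\ell}}{y}\right)^{1/2}.
$$

*Proof* The process

$$
R_t=\int_B e^{C_0(\ell+1)|u-\theta|}\prod_{i=s+1}^t\frac{u(X_i)}{\theta(X_i)}\,\pi_s(du)
$$

is a nonnegative $P_\theta$-martingale starting at $\Gamma$. Let $\rho$ be its first passage to $[A\Gamma,\infty)$, capped at $s+h$. The maximal inequality gives $P_\theta(\rho<s+h\mid x)\le1/A$.

At all times up to $\rho+\ell$, the density of $Q_B$ relative to $P_\theta$ is at most $A\Gamma$. Indeed, before $\rho$ it is at most $R_t$, and during the next $\ell+1$ steps it is at most $R_{\rho-1}$. Lemma 1 therefore gives

$$
\eta:=M(\tau\cap(s,\rho]\ne\varnothing\mid x)
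\le CA\Gamma q_s+C(h+\ell)e^{-2\kappa\ell}.
$$

Let $E=\{\rho=s+h,\ Y_h(s+h)>y\}$, so that $M(E\mid x)\le\eta/y$. We can couple $M(\cdot\mid x)$ and $Q$ to agree until the first change. They then differ by at most $\eta$ on events determined by time $\rho$, and so $Q(E)\le2\eta/y$.

For $u\in B$ with $|u-\theta|\le d$, Cauchy–Schwarz gives

$$
P_\theta(E\mid x)^2\le P_u(E\mid x)\Big(\sum_b\frac{\theta(b)^2}{u(b)}\Big)^h
\le P_u(E\mid x)e^{Chd^2}.
$$

These $u$ have $\pi_s$-probability at least $1/3-\varepsilon\ge1/4$. Integrating over them proves the lemma. □

**Lemma 3** *For $h\le t$, $d>0$ and $0<y\le1$,*

$$
P\Big(\max_{r\le t-h+1}w_{[r,t]}\{u:|u-\theta|>d\}>y\Big)\le\frac Cy e^{-hd^2/2}.
$$

*Proof* Let $f$ be the empirical distribution of the last $h$ observations. Hoeffding's inequality gives $P(|f-\theta|>d/2)\le Ce^{-hd^2/2}$. As $r$ decreases from $t-h+1$, the quantities $w_{[r,t]}\{u:|u-f|>d/2\}$ form a $P$-martingale with this probability as its mean. Apply the maximal inequality and the triangle inequality. □

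Fix $N$. Let $D_t$ be the event that $\theta\in B$ and there is no alarm in $[N,t]$, and let $D_\infty=\bigcap_t D_t$.

**Lemma 4** *For every $\xi>0$ there is $\gamma\in(0,1)$ such that, for all large $n$, some $t\in(n,3n]$ satisfies*

$$
P\big(D_t,\ Y_{\lceil\gamma n\rceil}(t)>\xi\big)\le\xi.
$$

*Proof* Set $\ell=\lceil2\kappa^{-1}\log n\rceil$, $h_j=2^j\ell$ and $\lambda_j=h_j/n$. We consider only $j\ge0$ with $\lambda_j\le1/16$. Define

$$
e_j=\frac1n\sum_{n+2h_j<t\le3n}P\big(D_t,\ Y_{h_j}(t)>\lambda_j^{1/4}\big),
\qquad
d_j^2=\frac{\log(1/\lambda_j)}{16C_1h_j}.
$$

We show that $e_j\le C\lambda_j^\zeta$, where $\zeta=\min\{1/8,\,1/(64C_1)\}$.

For each $t$ in the sum, put $s=t-h_j$. On $D_s$, consider two conditions:

$$
\text{(i) }\ \pi_s\{u:|u-\theta|\le d_j\}\ge1/3,
\qquad
\text{(ii) }\ \Gamma\le2\lambda_j^{-1/8}.
$$

*When both conditions hold.* Apply Lemma 2 with $h=h_j$, $d=d_j$, $A=\lambda_j^{-1/8}$ and $y=\lambda_j^{1/4}$. The resulting bound is at most

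$$
\lambda_j^{1/8}+C\lambda_j^{-3/16}\big(\lambda_j^{-1/4}q_s+n^{-3}\big)^{1/2}.
$$

The first alarm at or after $N$ belongs to at most $h_j+\ell$ of the intervals $(s,s+h_j+\ell]$. Hence $n^{-1}\sum_s E_P[\mathbf 1_{D_s}q_s]\le2\lambda_j$. By Cauchy–Schwarz, the contribution to $e_j$ is at most $C\lambda_j^{1/8}$.

*When (i) fails.* As $n\to\infty$, $d_0^2\to\kappa/(32C_1)$. For small $\varepsilon$ and large $n$, we therefore have $d_0\ge2\varepsilon$, so (i) always holds on $D_s$ when $j=0$.

For $j\ge1$, (F1) shows that (i) holds if $Y_{h_{j-1}}(s)\le1/2$ and every $w_{[r,s]}$ based on at least $h_{j-1}$ observations gives the ball in (i) probability at least $2/3$. Also, $s$ lies in the range defining $e_{j-1}$. By Lemma 3, the contribution is at most $e_{j-1}+C\lambda_j^{1/(64C_1)}$.

*When (ii) fails.* For small $\varepsilon$ and large $n$, the integrand defining $\Gamma$ is at most $n^{1/16}$. Thus (ii) always holds if $h_j\le\sqrt n$. Let $J$ be the last such index. The estimates so far give $e_0\le C\lambda_0^\zeta$ and $e_j\le e_{j-1}+C\lambda_j^\zeta$ for $1\le j\le J$. Hence $e_j\le C\lambda_j^\zeta$ for $j\le J$.

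Now let $j>J$. Suppose that $Y_{h_J}(s)\le\lambda_J^{1/4}\le n^{-1/8}$. Suppose also that every $w_{[r,s]}$ based on at least $h_J$ observations gives $\{u:|u-\theta|>n^{-1/5}\}$ probability at most $n^{-1/8}$. Then

$$
\Gamma\le e^{C_0(\ell+1)n^{-1/5}}+2n^{-1/8}n^{1/16}\le2.
$$

Since $s$ lies in the range defining $e_J$, Lemma 3 bounds the contribution from failure of (ii) by

$$
e_J+Cn^{1/8}e^{-n^{1/10}/4}\le C\lambda_j^\zeta.
$$

Thus $e_j\le e_{j-1}+C\lambda_j^\zeta$ for $j>J$ as well. Summing proves the claimed bound.

Finally, choose $\gamma$ small and $j$ with $\gamma\le\lambda_j<2\gamma$. The sum defining $e_j$ has at least $n$ terms, so one is at most $C(2\gamma)^\zeta$. Since $Y_{\lceil\gamma n\rceil}(t)\le Y_{h_j}(t)$, the lemma follows once this bound and $(2\gamma)^{1/4}$ are both at most $\xi$. □

## Appendix 4: Convergence ⇔ possible stability

*Proof of Theorem 1.* **Necessity.** Suppose $\nu(\tau\text{ is finite})=0$. Countably many balls $B$ of the kind constructed above cover $\mathbf F\setminus\{\bar w\}$. By (F5), it suffices to prove $P(D_\infty)=0$ for each ball and each $N$.

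Suppose instead that $P(D_\infty)=p_0>0$. Apply Lemma 4 with $\xi=\min(c_0,p_0)/4$, obtaining $\gamma$ and, for each large $n$, a time $t$. Put

$$
V=\{u:|u-\theta|\le K/\sqrt n\}.
$$

By Lemma 3 and Kolmogorov's maximal inequality, we can choose $K$, independently of $n$, so that the following hold together with $P$-probability at least $1-p_0/4$:

- Every $w_{[r,t]}$ based on at least $\gamma n$ observations gives $V^c$ probability at most $c_0/4$.
- For every outcome $b$ and every $k\le3n$, the count of $b$ up to time $k$ is within $K\sqrt n$ of $k\theta(b)$.

With probability at least $p_0/2$, these conditions hold together with $D_t$ and $Y_{\lceil\gamma n\rceil}(t)\le\xi$. Work on that event.

Let $u\in V$, and consider any subinterval of $[1,t]$, with length $k$ and outcome counts $N_b$. Its log likelihood ratio for $u$ against $\theta$ is

$$
\sum_b\big(N_b-k\theta(b)\big)\log\frac{u(b)}{\theta(b)}-k\,\mathrm{KL}(\theta\Vert u).
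$$

For large $n$, its absolute value is at most $CK^2$. Thus every $w_{[r,t]}(\cdot\mid V)$ is within a factor $e^{CK^2}$ of $w(\cdot\mid V)$. Since $w_{[1,t]}(V)\ge1/2$, we have $w_{[r,t]}\le2e^{CK^2}w_{[1,t]}$ as measures on $V$.

Define $f(u)=P_u(\text{an alarm occurs after }t\mid X_1,\dots,X_t)$. By (4) and (F1),

$$
c_0\le\int_B f\,d\pi_t\le\frac{c_0}{2}+2e^{CK^2}\int_B f\,dw_{[1,t]}.
$$

It follows that

$$
P(D_t\setminus D_\infty)
=E_P\Big[\mathbf 1\{\text{no alarm in }[N,t]\}\int_B f\,dw_{[1,t]}\Big]
\ge\frac{p_0c_0}{8}e^{-CK^2}.
$$

The left side tends to zero as $n\to\infty$, which is a contradiction.

**Sufficiency.** Let $G$ be the event that the empirical distribution converges to a limit $\theta_\infty\ne\bar w$. Given an infinite $\tau$, the data consist of independent finite blocks. By Kolmogorov's zero–one law, the upper and lower limits of each outcome's frequency are constants. If the empirical distribution converges, bounded convergence identifies its limit as $\bar w$.

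Thus, $M$-almost surely on $G$, the set $\tau$ is finite, and $\theta_t=\theta_\infty$ for all large $t$. Apply Hunt's lemma to $\mathbf 1_G\psi(\theta_t)$, for a countable dense set of continuous functions $\psi$ on the simplex. Since $M(G\mid\mathcal F_t)\to\mathbf 1_G$, the posterior converges to the point mass at $\theta_\infty$, $M$-almost surely on $G$.

By hypothesis, some finite set $\tau_0$ has positive $\nu$-probability. Given $\tau_0$, the data before the last regime have full support and are independent of the remaining data, whose law is $\int P_u\,w(du)$. Hence the data law under $P$ is bounded by a constant multiple of that under $M$. The conclusion therefore holds $P$-almost surely on $\{\theta\ne\bar w\}$, where $\theta_\infty=\theta$.

**Means and forecasts.** Take $\theta_0=\theta$. Convergence of $\pi_t$ implies convergence of its mean and, by (F5), of the forecast.

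For the converses, we use a consequence of the conditional Borel–Cantelli lemma. Almost surely under $P_\theta$, if a function of the observed string converges, it has the same limit when any fixed string is appended. This is because that string follows with a fixed positive probability.

If the forecasts converge to $\theta$, the forecast of the next $k$ observations therefore converges to $\theta^{\otimes k}$. By (F3), $2\Delta\limsup_t H_t$ is at most the $P_\theta$-probability that an interval of length $k$ is anomalous. Letting $k\to\infty$ gives $H_t\to0$, so the posterior means converge too.

Suppose the posterior means converge, and let $\pi_t^+$ be the law of $\theta_{t+1}$ given $\mathcal F_t$. Appending an outcome $b$ shows that

$$
\frac{\int u\,u(b)\,\pi_t^+(du)}{\int u(b)\,\pi_t^+(du)}\longrightarrow\theta .
$$

Averaging over $b$ with the forecast weights gives $\int u\,d\pi_t^+\to\theta$. It then follows that $\int u(b)^2\,d\pi_t^+\to\theta(b)^2$. Thus $\pi_t^+$ concentrates at $\theta$, and so does $\pi_{t+1}$. □

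*Proof of the Proposition.* For $w$-almost every $\theta$, Doob's theorem says that $w_{[1,k]}$ converges to the point mass at $\theta$, $P_\theta$-almost surely. Reading the data backward does not change their law. So the posteriors $w_{[r,t]}$ based on at least $h$ observations concentrate simultaneously, in probability as $h\to\infty$, uniformly in $t$.

For fixed $h$, the same argument shows that the least probability assigned to any string of length $h$ by any $w_{[r,t-h]}$ is bounded away from zero in probability, uniformly in $t$. Call this minimum $m_t$. Independence of the changes gives

$$
Y_h(t)\le\frac{\sum_{t-h<i\le t}p_i}{m_t\prod_{t-h<i\le t}(1-p_i)},
$$

which tends to zero in probability. Now apply (F1). □

## Appendix 5: Generalizing the prior

*Proof of Theorem 2.* Here $M$ is the joint law for the given prior, and constants depend only on $\mathbf F$.

**(a)** Choose $I'<I$ with $LI'>1$. For $r\ge2$, put $\ell_r=\lceil L\log r\rceil$ and $W_r=[r,r+\ell_r-1]$. Call $W_r$ *striking* if its likelihood ratio for some $u\ne\theta$ against $\theta$ is at least $e^{I'\ell_r}$. Under $P_\theta$, this has probability at most $|\mathbf F|e^{-I'\ell_r}$, which is summable. If one model $u\ne\theta$ holds throughout $W_r$, the probability tends to one as $r\to\infty$.

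Every $L$-stable history that is not eventually $\theta$ therefore produces infinitely many striking windows almost surely. By Hunt's lemma, $\pi_t(\theta)\to1$ holds $M$-almost surely on the event that only finitely many windows are striking. If eventual constancy at $\theta$ has positive prior probability, then $P_\theta$ is absolutely continuous with respect to the data law under $M$. This proves sufficiency.

Now suppose that eventual constancy at $\theta$ has probability zero. Redefine an alarm at $t$ by

$$
M(\theta_t\ne\theta\text{ or }\theta_{t+1}\ne\theta\mid\mathcal F_t)>\varepsilon.
$$

Since one-step likelihood ratios are bounded, convergence implies finitely many alarms.

Condition on data $x$ with no alarm at a large time $s$, and let $\varphi$ be the next alarm. Until then, forecasts are at most $e^{C\varepsilon}$ times those of $P_\theta$. The $M$-probability that some $W_r$ with $r>s$ is striking and ends before $\varphi$ is thus at most

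$$
|\mathbf F|\sum_{r>s}e^{-(I'-C\varepsilon)\ell_r}.
$$

For small $\varepsilon$, this tends to zero as $s\to\infty$.

Let $G_t$ be the event that $\theta_s=\theta$ and the history has not left and returned to $\theta$ during $[s,t]$. If $\theta_s=\theta$, the first departure occurs almost surely at some time $r$. The new model persists throughout $W_r$, which is striking with probability tending to one. Consequently, for large $s$, uniformly in $x$,

$$
M(\varphi<\infty,\ G_\varphi\mid x)\ge1-2\varepsilon.
$$

Put $b_t=M(G_t^c\mid\mathcal F_t)$. Then $b_t\ge c\,b_{t-1}$, where $c$ is the least outcome probability in $\mathbf F$. For small $\varepsilon$, Markov's inequality gives

$$
M(\varphi<\infty,\ b_\varphi\le c/4\mid x)\ge1-2\varepsilon-8\varepsilon/c\ge1/2.
$$

On each continuation $z$ in this event, ending at $\varphi$, the posterior at $\varphi-1$ gives probability at least $3/4-\varepsilon\ge1/2$ to $\theta_s=\dots=\theta_{\varphi-1}=\theta$. Therefore

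$$
M(z\mid x)\le M(z^-\mid x)\le2P_\theta(z^-)\le(2/c)P_\theta(z).
$$

Hence $P_\theta(\varphi<\infty\mid x)\ge c/4$. By Lévy's zero–one law, there are almost surely infinitely many alarms.

**(b)** Choose $u$ with $\mathrm{KL}(u\Vert\theta)=I$. Divide time into consecutive blocks, with block $j$ beginning at $r_j$ and having length $\max(1,\lceil L\log r_j\rceil)$. Then $\log r_j\sim\log j$. Independently, assign block $j$ the model $u$ with probability $1/(j+1)$, and $\theta$ otherwise. This prior is $L$-stable and almost surely has infinitely many changes.

Within block $j$, the posterior odds for $u$ are $1/j$ times the likelihood ratio of the observations so far in that block. Let $\Lambda_j$ be the maximum of that ratio over the block. For $\gamma>1$, put

$$
I_\gamma=\frac1{\gamma-1}\log\sum_b u(b)^\gamma\theta(b)^{1-\gamma}.
$$

As $\gamma\downarrow1$, $I_\gamma\to I$, so we may fix $\gamma$ with $LI_\gamma<1$. The maximal inequality gives

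$$
P_\theta(\Lambda_j\ge j^{1-\delta})\le j^{-\gamma(1-\delta)+(\gamma-1)LI_\gamma+o(1)}.
$$

For small $\delta>0$, these probabilities are summable. The posterior odds therefore tend to zero almost surely. □
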